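# Guaranteed Frugality in Online Crowdsourcing Auctions: A Square-Root Law and a Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile crowd sensing, a crowdsourcer buys tasks from users who arrive online with private costs. A mechanism is called α-frugal if it allocates $L$ tasks in expectation and is guaranteed to pay no more than the offline cost of $\alpha L$ tasks. We ask how small α can be when this guarantee holds on every run. We consider random arrival order, at most one arrival in each of $T$ steps, and arbitrary nonnegative costs. For impatient single-task users and $T\ge 64L$, the optimal ratio is $\sqrt{2T/L}+O(1)$, so constant frugality is impossible. For such users we also find the exact limiting trade-off when $L$ is proportional to $T$. Truthfulness is asymptotically free if and only if $\alpha L/T$ tends to at most $1/2$. If overspending is allowed with probability $e^{-hL}$, their optimal ratio is asymptotic to $\min\{\sqrt{2T/L},\,h/\ln h\}$ as both terms grow. For patient users with up to τ tasks each and a known upper bound on costs, a cost- and time-truthful mechanism attains the optimal ratio $(1+o(1))\sqrt{2\tau T/L}$ when $L=o(\tau T)$ and $\tau=o(LT)$.

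## I. Introduction

Crowd sensing applications depend on users who appear at unpredictable moments and must be paid for their effort. The crowdsourcer has to price their work before seeing the whole market, and would like some assurance that it is not overpaying.

Zhao, Ma and Liu [1] formalize this assurance as *realistic frugality*. The mechanism must allocate $L$ tasks in expectation, with a guarantee that its payment is at most the minimum offline cost of $\alpha L$ tasks. They propose sampling mechanisms and report constant values of α.

This spending limit differs from an ordinary budget because it depends on users who have not yet arrived. A few cheap latecomers can lower it after the money has been spent. The analysis in [1] compares the payment of the last stage with a budget estimated from a sample, and does not cover this possibility. We therefore ask: **how many tasks can be bought if the limit must never be exceeded?**

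We answer this question for random arrival order, at most one arrival per step, and worst-case nonnegative costs. Write $K=\alpha L$. The first three results concern impatient single-task users.

1. For $T\ge64L$, we determine the least feasible $K$ to within three. It equals $\sqrt{2TL}+O(L)$ (Theorem 1). Constant frugality is thus unattainable under the definition as stated.
2. For $K/T\to\kappa\in(0,1]$, the optimal number of tasks is $(\ell(\kappa)+o(1))T$ (Theorem 2), where
$$
\ell(\kappa)=\begin{cases}\kappa+(1-\kappa)\ln(1-\kappa), & \kappa\le \frac12,\\[1mm] \displaystyle\min_{1/e\le\rho\le1/2}\Big\{\kappa+(1-\kappa)\ln(1-\rho)+\rho\ln\frac{\rho}{\kappa}\Big\}, & \kappa>\frac12.\end{cases}\tag{1}
$$
This matches the optimum without incentive constraints exactly when $\kappa\le1/2$.
3. If overspending may occur with probability $e^{-hL}$, the optimal ratio is asymptotic to $\min\{\sqrt{2T/L},h/\ln h\}$ as both terms grow. Bounding only the expected payment leaves the square-root law unchanged (Theorem 4).
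4. For users with arrival-departure intervals and at most τ tasks each, the optimal ratio is asymptotic to $\sqrt{2\tau T/L}$. This assumes $L=o(\tau T)$, $\tau=o(LT)$ and a known upper bound on costs (Theorem 3).

**Table I. The mechanisms of this paper.** All are deterministic, computationally efficient, individually rational and truthful.

| Mechanism | Users | Intervals | Overspends |
|---|---|---|---|
| Homo-Stack | homogeneous | zero | never |
| Homo-Block | homogeneous | zero | never |
| Hetero-Cert | heterogeneous | general | never |
| Homo-Sample | homogeneous | zero | with probability at most δ |

The main idea is to spend only the costs of users who are already certain to belong to the benchmark.

Section II formulates the problem. Sections III and IV treat the zero and general interval models, and Section V allows a risk of overspending. Sections VI–VIII give numerical values, related work and conclusions. The longer proofs are in the Appendix.

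## II. System Model and Problem Formulation

### A. System and User Model

There are $T$ time steps and an unknown number $n\le T$ of users. User $i$ can complete $\tau_i$ tasks at a private cost $c_i\ge0$ per task, and is present during a private interval $[a_i,d_i]$. We use the *secretary model*: an adversary chooses the costs and task numbers, and the users arrive at distinct, uniformly random steps.

As in [1], users are *homogeneous* if all $\tau_i=1$. In the *zero interval* model $d_i=a_i$, and in the *general interval* model departures are arbitrary. Ties between bids are broken by identifiers fixed before the arrival order is drawn.

### B. Online Auction

A user reports a bid and an interval contained in its true interval. It cannot misreport $\tau_i$. Its allocation and nonnegative payment are fixed by its reported departure.

All mechanisms are required to be *individually rational*, meaning that a winner receives at least its bid for each task. Our mechanisms make truthful reporting a dominant strategy. Our impossibility results also cover randomized mechanisms that are truthful in expectation.

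### C. Design Objective

For an integer $K$, let $\mathrm{OPT}(K)$ be the total cost of the $K$ cheapest tasks. We consider only instances that offer at least $K$ tasks, so that this benchmark exists.

**Definition 1.** A mechanism is *$K$-safe* if, on every such instance, its payment under truthful reports is at most $\mathrm{OPT}(K)$ with probability one. It is *$(K/L)$-frugal* if it also allocates at least $L$ tasks in expectation on every such instance.

For homogeneous users with zero intervals, let $\alpha^*(T,L)$ be the least frugality ratio of a truthful mechanism. Let $N(T,K)$ be the supremum, over truthful $K$-safe mechanisms, of the worst-case expected number of tasks.

Zero costs in our lower bounds can be replaced by sufficiently small positive costs. By scaling, the lower bounds also hold when an upper bound on costs is known.

## III. Online Mechanisms under Zero Arrival-departure Interval Model

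In this section users are homogeneous. Put $m=T-K$ and $\kappa=K/T$. Let $b_t$ be the bid at step $t$. We treat an empty step as a dummy user bidding ∞, and there are at most $m$ such steps.

### A. The Guaranteed Budget

After step $t$, call the $(t-m)_+$ lowest bids seen so far *certified*, and let $G_t$ be their sum. A certified bid stays certified, and $G_T=\mathrm{OPT}(K)$.

For $t>m$, let $\theta_t$ be the $m$-th highest of $b_1,\dots,b_{t-1}$, with $\theta_t=\infty$ if $m=0$. Then $\theta_t$ is nondecreasing in $t$, and
$$G_t-G_{t-1}=\min\{b_t,\theta_t\}.\tag{2}$$

**Lemma 1.** *For every bid sequence and every $t$, a $K$-safe mechanism almost surely pays at most $G_t$ during the first $t$ steps.*

*Proof.* Keep the first $t$ steps and fill every later step with a user of cost zero. The new instance has at least $K$ users and has $\mathrm{OPT}(K)=G_t$. This arrangement of it has positive probability, and the mechanism cannot distinguish it from the original sequence through step $t$. ∎

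In particular, no positive bid can win in the first $T-K$ steps. The *consumer sovereignty* of [1], which lets every user win with a sufficiently low positive bid, is therefore incompatible with safety unless $K=T$.

Let $R_t$ be the rank of $b_t$, from the lowest, among $b_1,\dots,b_t$. In a random permutation the $R_t$ are independent, and $R_t$ is uniform on $\{1,\dots,t\}$. Call step $t$ *low* if $R_t\le t-m$, and *high* otherwise. For $t>m$, a step is low exactly when $b_t<\theta_t$. The expected number of low steps is
$$\Lambda(K)=\sum_{t=m+1}^{T}\frac{t-m}{t},\qquad \frac{K(K+1)}{2T}\le\Lambda(K)\le\frac{K(K+1)}{2(T-K+1)}.\tag{3}$$

**Lemma 2.** *Without incentive constraints, the best worst-case expected number of tasks of a $K$-safe mechanism is exactly $\Lambda(K)$. In particular, $N(T,K)\le\Lambda(K)$.*

*Proof.* Take $T$ users with costs $2,4,\dots,2^T$. At a high step $b_t>G_t$, so Lemma 1 forbids an allocation. Conversely, allocating at every low step and paying the bid is safe by (2). ∎

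### B. Stack Mechanism

#### 1) Mechanism Design

Paying the bid is not truthful. Posting the price $\theta_t$ is not safe, because a very low bid would win while adding almost nothing to the budget. We instead let the high steps finance the low ones. A high step certifies the bid $\theta_t$, and we store this bid for a single later use as a price.

> **Algorithm 1: Homo-Stack.** Reject the first $m$ steps and start with an empty stack. At each step $t>m$:
> 1. If the stack has a top element $p$ and $b_t<p$, allocate a task at price $p$ and pop $p$.
> 2. Otherwise reject. If $b_t>\theta_t$, push $\theta_t$.

Comparisons use the tie-breaking order. A heap maintains $\theta_t$ in $O(\log T)$ time per step.

**Example 1.** Let $T=9$ and $K=4$, with bids $6,9,4,8,7,10,2,11,5$. Step 6 pushes 4, and step 7 allocates at price 4. Step 8 pushes 6, and step 9 allocates at price 6. The payment is 10, and $\mathrm{OPT}(4)=17$.

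#### 2) Mechanism Analysis

**Lemma 3.** *Homo-Stack is truthful, individually rational and $K$-safe.*

*Proof.* Each user faces a posted price determined by earlier bids. The prices paid are the bids of distinct certified users, so their sum is at most $G_T$. ∎

**Lemma 4.** *Let $\Delta_K=\sum_{t=m+1}^T1/t$. If $\kappa<1/2$, Homo-Stack allocates at least $\Lambda(K)-\Delta_K/(1-2\kappa)$ tasks in expectation on every instance.*

*Proof.* Fix $t>m$, and regard all integers up to $m$ as high steps. Let $D_t$ be the least $k\ge1$ such that high steps outnumber low steps among $t-k,\dots,t-1$. The steps are independent, and each is low with probability at most κ. Comparison with the first passage time of a biased random walk gives $\mathbb E D_t\le1/(1-2\kappa)$.

We claim that user $t$ wins whenever $R_t\le t-m-D_t$. This is vacuous if $t-D_t\le m$, so assume otherwise.

Every high step in the window $t-D_t,\dots,t-1$ pushes an element. Only low steps can pop one, because stack elements are certified. The stack therefore grows over the window, and its top element $p$ was pushed at some step $s\ge t-D_t$.

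When it was pushed, $p$ was the highest certified bid and had rank $s-m$. Later arrivals cannot decrease its rank. Hence $p$ has rank at least $t-m-D_t$ among the first $t-1$ bids, which proves the claim.

Since $R_t$ is independent of $D_t$, step $t$ allocates with probability at least $(t-m-\mathbb ED_t)/t$. Summing over $t$ completes the proof. ∎

**Theorem 1.** *If $K\le T/4$, then $\Lambda(K)-0.6\le N(T,K)\le\Lambda(K)$. If $T\ge64L$ and $K_0$ is the least integer with $\Lambda(K_0)\ge L$, then*
$$K_0\le L\,\alpha^*(T,L)\le K_0+3,\qquad \sqrt{2T/L}-\tfrac32\le\alpha^*(T,L)\le\sqrt{2T/L}+4.$$

*Proof.* For $\kappa\le1/4$, the loss in Lemma 4 is at most $2\Delta_K\le2\ln(4/3)<0.6$. Together with Lemma 2, this gives the first statement and the bound $L\alpha^*\ge K_0$.

By (3),
$$\sqrt{2TL}-L-\tfrac12\le K_0\le\lceil\sqrt{2TL}\,\rceil.$$
Put $K=K_0+3$. Then $4\le K\le T/4$, since $T\ge64L$. We have $\Lambda(j)-\Lambda(j-1)=\Delta_j$ for every $j$, and $\Delta_{K-2}\ge2/T\ge\Delta_K-\Delta_{K-1}$. Hence
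$$\Lambda(K)-\Lambda(K_0)=\Delta_K+\Delta_{K-1}+\Delta_{K-2}\ge2\Delta_K.$$
By Lemma 4, Homo-Stack allocates at least $L$ tasks in expectation. ∎

### C. Block Mechanism

When $\kappa>1/2$, low steps eventually become more frequent than high steps, and the stack argument fails. We now show that every truthful mechanism suffers a loss in this range, and we compute the loss.

#### 1) Mechanism Design

We divide time into blocks, and each block spends the budget gained in the previous one. It uses at most two prices, as does the offline mechanism of Rubinstein and Zhao [5].

> **Algorithm 2: Homo-Block.** Use consecutive blocks of $w=\lceil T^{0.8}\rceil$ steps, and put $\eta=T^{-0.2}$. Make no offers in the first block or in a final incomplete block. After block $k$:
> 1. Set $z_k=(G_{kw}-G_{(k-1)w})/w$. Let $\hat F$ be the empirical distribution function of the block's bids, and let $F^-=(\hat F-\eta)_+$.
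> 2. Over weights $\pi_p\ge0$ on the block's finite bids, maximize $\sum_p\pi_pF^-(p)$ subject to $\sum_p\pi_p\le1$ and $\sum_p\pi_p\,pF^-(p)\le z_k$. Take a basic optimal solution, which has at most two positive weights.
> 3. In block $k+1$, post each such price $p$ for $\lfloor\pi_pw\rfloor$ consecutive steps. Accept bids of at most $p$, up to a quota of $\lfloor\pi_pwF^-(p)\rfloor$ users.

#### 2) Mechanism Analysis

The mechanism posts prices, so it is truthful and individually rational. Block $k+1$ pays at most $wz_k$, so the total payment is at most $G_T$ and the mechanism is $K$-safe.

For a bid distribution $F$ on $[0,\infty]$, let $Q(u)=\inf\{y\ge0:F(y)\ge u\}$ be its quantile function. Define
$$V(z)=\sup\{\mathbb E F(p):\ \mathbb E[pF(p)]\le z\},$$
$$g(q)=\int_0^1Q(\min\{u,q\})\,du=\int_0^{Q(q)}(1-F(y))\,dy.$$
The supremum is over random posted prices $p$, with the option of making no offer.

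Thus $V(z)$ is the best allocation probability at expected payment $z$. It is concave and nondecreasing. It is also continuous at zero, since $V(0)=F(0)$ and $V(z)\le F(y)+z/y$ for every $y>0$.

By (2), $g(q)$ is the expected budget gained in a step when $\theta_t=Q(q)$. At time $sT$ the relevant quantile is
$$q(s)=\Big(1-\frac{1-\kappa}{s}\Big)_+.$$
The adversary wants to make $\int_0^1V(g(q(s)))\,ds$ small. Its choice of $F$ affects both the prices and the budget, and one choice must serve for all times $s$. The next lemma reduces this choice to a single parameter. Put
$$X_\rho(q)=\begin{cases}q,&q\le\rho,\\ \rho+1-\rho/q-\rho\ln(q/\rho),&q>\rho.\end{cases}$$

**Lemma 5.** *For every $F$ with $Q(\kappa)<\infty$, there is a $\rho\in[1/e,1/2]$ such that $V(g(q))\ge X_\rho(q)$ for all $q\in[0,\kappa]$.*

The proof is in Appendix A.

For $u>\rho$ we have $X_\rho'(u)=\rho(1-u)/u^2$. Hence $X_\rho$ is increasing and 2-Lipschitz when $\rho\ge1/e$. For $0\le u<\kappa$, the set $\{s\in(0,1]:q(s)>u\}$ has length $(\kappa-u)/(1-u)$. Therefore
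$$\int_0^1X_\rho(q(s))\,ds=\int_0^\kappa X_\rho'(u)\,\frac{\kappa-u}{1-u}\,du.\tag{4}$$
This integral equals $\kappa+(1-\kappa)\ln(1-\rho)+\rho\ln(\rho/\kappa)$ if $\rho<\kappa$, and $\kappa+(1-\kappa)\ln(1-\kappa)$ otherwise. So $\ell(\kappa)$ is the minimum of (4) over $\rho\in[1/e,1/2]$. In particular, ℓ is continuous and strictly increasing, with $\ell(1)=1-1/e$.

**Lemma 6.** *Homo-Block allocates at least $T\ell(K/T)-O(T^{0.9})$ tasks in expectation, uniformly over $K$ and all instances.*

**Lemma 7.** *If $T\to\infty$ and $K/T\to\kappa\in(0,1]$, then $\limsup N(T,K)/T\le\ell(\kappa)$.*

The proofs are in Appendices B and C.

**Theorem 2.** *If $T\to\infty$ and $K/T\to\kappa\in(0,1]$, then $N(T,K)/T\to\ell(\kappa)$. Moreover, $N(T,K)/\Lambda(K)\to1$ if and only if $\kappa\le1/2$.*

*If $L/T\to\nu\in(0,1-1/e)$, then $\alpha^*(T,L)\to\ell^{-1}(\nu)/\nu$. If $\nu>1-1/e$, then for large $T$ no truthful mechanism is frugal for any $K\le T$.*

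*Proof.* The limit follows from Lemmas 6 and 7. The limit of $\Lambda(K)/T$ is $\int_0^1q(s)\,ds$, which is (4) with $X_\rho'$ replaced by 1. This equals $\ell(\kappa)$ for $\kappa\le1/2$. It exceeds $\ell(\kappa)$ for $\kappa>1/2$, because $X_{1/2}'(u)<1$ for $u>1/2$.

The last two statements follow by passing to subsequences on which $K/T$ converges, since ℓ is continuous and strictly increasing. The case $K/T\to0$ is covered by $\Lambda(K)\le K$. ∎

## IV. Online Mechanism under General Interval Model

Rising prices encourage a patient user to report a late arrival, so a different design is needed. In this section $\tau_i\le\tau$ and all costs and bids lie in $[0,\beta]$, where τ and β are known. The ratio will not depend on β.

### A. Mechanism Design

Choose integers $K'$ and $C$, and put $K=K'+C+2\tau$ and $r_t=K'-\tau(T-t)$. A user *qualifies* at step $t$ if it is present and the users who have arrived with lower bids offer fewer than $r_t$ tasks in total. Departed users are included in this count. Payments follow the critical-value method of Hajiaghayi et al. [9].

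> **Algorithm 3: Hetero-Cert.** At each step, consider the users who qualify for the first time, in identifier order. Allocate all $\tau_i$ tasks to such a user if fewer than $C$ tasks have been allocated so far. At its departure, pay each winner, per task, the supremum of the bids in $[0,\beta]$ with which it would have won.

This price depends only on reports made by the departure time. It is computable in polynomial time, because the outcome changes only when the bid crosses another bid.

### B. Mechanism Analysis

**Lemma 8.** *Hetero-Cert is individually rational, cost- and time-truthful, and $K$-safe.*

*Proof.* A qualifying user wins exactly when the users who qualified before it offer fewer than $C$ tasks. Suppose a user lowers its bid or enlarges its interval. Then it qualifies no later, and every other user qualifies no earlier. A winner therefore remains a winner.

Consequently the critical price $P$ for the true interval is at least that for any subinterval. Every report yields utility at most $\tau_i(P-c_i)_+$, and the truthful report attains this value. A winner's price is at least its bid.

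Now let all reports be truthful, and let $y$ be the cost of the $(K'+\tau)$-th cheapest task. Of the $K'+\tau$ cheapest tasks, at most τ belong to user $i$, and at most $\tau(T-t)$ arrive after step $t$. So user $i$ could never qualify with a bid above $y$, and all prices are at most $y$.

Fewer than $C+\tau$ tasks are allocated, while $\mathrm{OPT}(K)$ includes $C+\tau$ tasks of cost at least $y$. This proves safety. ∎

**Lemma 9.** *Fix $\varepsilon>0$. Put $S=\sqrt{2\tau TL}$, $K'=\lceil(1+\varepsilon)S\rceil$ and $C=\lceil\varepsilon S\rceil$. If $L=o(\tau T)$ and $\tau=o(LT)$, then Hetero-Cert allocates at least $((1+\varepsilon)^2-o(1))L$ tasks in expectation, uniformly over instances and departure times.*

The proof is in Appendix D.

**Theorem 3.** *In the model of this section, suppose $L=o(\tau T)$ and $\tau=o(LT)$. The optimal frugality ratio of cost- and time-truthful mechanisms is $(1+o(1))\sqrt{2\tau T/L}$.*

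*Proof.* The hypotheses say that $L,\tau=o(S)$. Lemmas 8 and 9 give the upper bound, with $K=(1+2\varepsilon+o(1))S$ for any $\varepsilon>0$.

For the lower bound, take $T$ users with zero intervals, τ tasks each, and costs proportional to $(K+1)^i$. Put $J=\lceil K/\tau\rceil$. Suppose $R_t>t-(T-J)$. Filling the later steps with zero-cost users of τ tasks then makes $\mathrm{OPT}(K)<b_t$, so step $t$ cannot allocate. Thus $L\le\tau\Lambda(J)$, and (3) gives $K\ge S-L-3\tau/2$. ∎

## V. Online Mechanism under a Risk of Overspending

We return to homogeneous users with zero intervals. Define $\alpha_\delta^*(T,L)$ like $\alpha^*(T,L)$, except that on each instance the payment may exceed $\mathrm{OPT}(K)$ with probability at most δ.

### A. Mechanism Design

One sample suffices, provided it covers almost the entire horizon.

> **Algorithm 4: Homo-Sample.** Given $k$, put $w=\lceil2LT/k\rceil$. Reject the first $T-w$ steps, and let $p$ be their $k$-th lowest bid. If $p$ is finite, post it in the remaining steps until $k$ users have accepted.

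### B. Mechanism Analysis

We first extend Lemma 2. The extension does not use truthfulness.

**Lemma 10.** *Let $2K\le T$, and let $v\in\{1,\dots,T\}$. Suppose a mechanism overspends with probability at most δ on every instance. Then on some instance its expected number of tasks is at most*
$$\frac{K(K+1)/2+Kv}{T-K+1}+K\delta\,(T/v)^K.\tag{5}$$

*Proof.* Take exactly $K$ users, with costs $2,4,\dots,2^K$. Fix the user of cost $2^r$, and put $j=K-r+1$. The number of empty steps after this user is uniform on $\{0,\dots,T-K\}$. It is below $j+v$ with probability at most $(j+v)/(T-K+1)$.

Let $E_r$ be the event that the user wins and at least $j+v$ empty steps follow it. Place $j$ additional zero-cost users in uniformly random empty steps. This gives a uniformly arranged instance with $\mathrm{OPT}(K)<2^r$. Run the mechanism on both instances with the same random bits.

Given $E_r$, all the added users arrive after our user with probability at least
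$$\binom{j+v}{j}\Big/\binom{T-K}{j}\ge(v/T)^K.$$
In that case the second run also pays at least $2^r$, and so overspends. Hence $\Pr(E_r)\le\delta(T/v)^K$. Summing over $r$ gives (5). ∎

**Theorem 4.** *Let $h=\ln(1/\delta)/L$. As $T/L\to\infty$ and $h\to\infty$,*
$$\alpha_\delta^*(T,L)=(1+o(1))\min\Big\{\sqrt{2T/L},\ \frac{h}{\ln h}\Big\}.$$
*If instead only the expected payment must be at most $\mathrm{OPT}(K)$ on every instance, the optimal ratio is $(1+o(1))\sqrt{2T/L}$ as $T/L\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1)$.

*Lower bound.* Suppose $\alpha=K/L$ is at most $1-\varepsilon$ times the minimum. An instance with $K$ users forces $\alpha\ge1$. Take $v=\lfloor\varepsilon T/(2\alpha)\rfloor$.

The first term of (5) is at most $((1-\varepsilon)^2+\varepsilon/2+o(1))L$. Eventually $T/v\le4\alpha/\varepsilon\le h$, so the second term is at most
$$\alpha L\,e^{-hL+\alpha L\ln h}\le Lh\,e^{-\varepsilon h}=o(L).$$
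The sum is less than $L$, a contradiction.

*Upper bound.* If $(1+\varepsilon)h/\ln h\ge\sqrt{2T/L}$, use Theorem 1. Otherwise use Homo-Sample with $K=\lceil(1+\varepsilon)Lh/\ln h\rceil$ and $k=\lfloor\varepsilon K/8\rfloor$.

Let $B$ be the event that the sample contains fewer than $k$ of the $K-k$ cheapest users. Outside $B$, the price is at most the $(K-k)$-th lowest cost, so the payment is at most $\mathrm{OPT}(K)$.

On $B$, at least $K-2k$ of these users arrive in the last $w$ steps. We have $w/T\le3L/k$ and $\ln(k/L)\sim\ln h$, so eventually
$$\Pr(B)\le2^K(3L/k)^{K-2k}\le\exp\big(-(1-\varepsilon/4-o(1))K\ln h\big)\le\delta.$$
Outside $B$, the mechanism allocates at least as many tasks as there are late arrivals among the $k$ cheapest users. Its expected number of tasks is thus at least $kw/T-k\delta\ge2L-o(L)$.

*Expected payment.* Repeat the proof of Lemma 10 with costs $M^r$, where $M\ge2$, and with $v=1$. The enlarged instance has $\mathrm{OPT}(K)\le2M^{r-1}$. By Markov's inequality, (5) holds with $2/M$ in place of δ. Letting $M\to\infty$ gives $K\ge(1-o(1))\sqrt{2TL}$. Theorem 1 gives the matching upper bound. ∎

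## VI. Performance Evaluation

Table II evaluates the limits in Theorem 2. The entries come from the formulas, and no simulation is involved.

**Table II. Worst-case limits for homogeneous users.**

| $K/T$ | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|
| Tasks per step, no incentive constraints | 0.0052 | 0.034 | 0.153 | 0.403 | 0.670 | 1 |
| Tasks per step, truthful | 0.0052 | 0.034 | 0.153 | 0.370 | 0.524 | 0.632 |
| Optimal frugality ratio | 19.3 | 7.30 | 3.26 | 2.03 | 1.72 | 1.58 |

Up to a demand of $L/T=(1-\ln2)/2\approx0.153$, the limiting ratio is caused entirely by uncertainty about later arrivals. Above that demand, private costs cause a further loss.

## VII. Related Work

### A. Mechanism Design for Crowdsourcing

Payment minimization against a benchmark of this kind goes back to Singer and Mittal [2]. Zhao, Ma and Liu [1] add consumer sovereignty and time-truthfulness, and report ratios 2 and 8 in the i.i.d. and secretary models. Constant ratios are also reported for a periodic variant [3]. In our model, Theorems 1 and 4 rule out any constant ratio as a worst-case bound on the total payment, whether certain or expected. We know of no earlier lower bound that grows with $T/L$.

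For a known budget, Anari, Goel and Nikzad [4] prove that $1-1/e$ is the optimal offline approximation in large markets. The endpoint $\ell(1)$ is their constant, and the term $(1-\rho/u)_+$ in Appendix C has the form of their hard distribution. Rubinstein and Zhao [5] show that two prices suffice to match every uniform mechanism. They also study one market facing a given distribution of budgets, which leads to a nonconvex program. In our problem the market itself generates the budgets, and Lemma 5 solves the resulting minimization explicitly. Recent online budget feasible mechanisms [6] also assume a known budget.

### B. Online Auctions and Secretary Problems

Kleinberg [7] selects several secretaries with nearly optimal expected value. Esfandiari et al. [8] select one of the best $k$ candidates with failure probability exponentially small in $k$. Neither problem involves a spending limit that depends on future candidates. The use of monotone allocation and critical payments for time-truthfulness is due to Hajiaghayi et al. [9].

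## VIII. Conclusions and Future Work

We have determined the cost of treating frugality as a guarantee in the secretary model. The optimal ratio follows a square-root law when demand is small relative to the horizon. For impatient homogeneous users, formula (1) gives the whole limiting trade-off, and truthfulness begins to matter when the benchmark covers half the horizon.

We have not determined the corresponding curve for patient users, or the exact ratio when $h$ stays bounded. It also remains open how much a known positive lower bound on costs would help.

## Appendix

### A. Proof of Lemma 5

The case $q=0$ is trivial. For $x\ge0$ and $0<q\le1$, define
$$Y(x,q)=x+\int_0^1\Big(1-\frac{x}{\min\{u,q\}}\Big)_+du.$$
This function is convex in $x$. It equals $x$ for $x\ge q$, and $x+1-x/q-x\ln(q/x)$ for $0<x<q$. Hence $X_\rho(q)=Y(\min\{\rho,q\},q)$.

For $x<q$ the derivative in $x$ is $2-1/q+\ln(x/q)$. So $Y(\cdot,q)$ is minimized at
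$$\xi(q)=\begin{cases}q,&q\le1/2,\\ q\,e^{1/q-2},&q\ge1/2.\end{cases}$$
On $[1/2,1]$, the function ξ decreases continuously from $1/2$ to $1/e$.

**Step 1: there is a nondecreasing function $x(q)$ with $V(g(q))\ge Y(x(q),q)$ on $(0,\kappa]$.**

If $g(q)>0$, let $z\mapsto x(q)+\lambda z$ be the supporting line of $V$ at $g(q)$ whose slope is the right derivative. Posting $Q(u)$ with probability $u/F(Q(u))$ shows that $V(uQ(u))\ge u$. Thus $u\le x(q)+\lambda uQ(u)$, and
$$\lambda Q(u)\ge(1-x(q)/u)_+\qquad(0<u\le q).$$
Integrating gives $V(g(q))=x(q)+\lambda g(q)\ge Y(x(q),q)$.

If $g(q)=0$, then $F(0)\ge q$. Put $x(q)=V(0)=F(0)$, and the inequality holds with equality.

By concavity, the intercepts of the supporting lines are at least $V(0)$ and are nondecreasing in the point of contact. Since $g$ is nondecreasing, so is $x$. Extend $x$ to $(\kappa,1]$ by the constant $x(\kappa)$.

**Step 2: $x(q)$ can be replaced by $\min\{\rho,q\}$.**

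Define
$$q^*=\sup\big(\{1/2\}\cup\{q\in[1/2,1]:x(q)\le\xi(q)\}\big),\qquad\rho=\xi(q^*)\in[1/e,1/2].$$
There are three cases.

- If $q\le\rho$ or $q=q^*$, then $\min\{\rho,q\}=\xi(q)$.
- If $\rho<q<q^*$, then $q^*>1/2$. Letting $q'\uparrow q^*$ in $x(q)\le x(q')\le\xi(q')$ gives $x(q)\le\rho$. Also $\rho\le\xi(q)$.
- If $q>q^*$, letting $q'\downarrow q^*$ in $x(q)\ge x(q')>\xi(q')$ gives $x(q)\ge\rho$. Also $\rho\ge\xi(q)$.

In every case $\min\{\rho,q\}$ lies between $x(q)$ and the minimizer $\xi(q)$. Convexity gives $Y(x(q),q)\ge X_\rho(q)$. ∎

### B. Proof of Lemma 6

Let $F$ be the empirical distribution of all $T$ bids, including the infinite ones. Take ρ from Lemma 5, and put $\varepsilon=T^{-0.1}$.

Fix an interval $I$ of steps and a value $y$. Hoeffding's inequality for sampling without replacement [10] gives
$$\big|\#\{t\in I:b_t\le y\}-|I|F(y)\big|\le T^{0.6}\tag{6}$$
except with probability at most $2\exp(-2T^{0.2})$. At most $T^3$ pairs $(I,y)$ need to be considered. We may therefore assume (6) for all of them, at a loss of $o(1)$ expected tasks. In each complete block we then have $|\hat F-F|\le\eta$, and so $F-2\eta\le F^-\le F$.

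**The budget.** Let $k\ge2$, $t_0=(k-1)w$ and $q_k=(q(t_0/T)-\varepsilon)_+$. Suppose $q_k>0$. By (6), the number of bids below $Q(q_k)$ among the first $t_0$ is at most
$$t_0q_k+T^{0.6}=t_0-m-\varepsilon t_0+T^{0.6}\le t_0-m.$$
Hence $\theta_t\ge Q(q_k)$ throughout block $k$. For $y<Q(q_k)$ we have $1-F(y)\ge\varepsilon$. Since $\eta=\varepsilon^2$, equation (2) gives
$$z_k\ge\int_0^{Q(q_k)}(1-\hat F(y))\,dy\ge(1-\varepsilon)g(q_k).$$
This also holds if $q_k=0$. Concavity of $V$, Lemma 5 and the Lipschitz bound now yield
$$V(z_k)\ge(1-\varepsilon)X_\rho(q_k)\ge X_\rho(q(t_0/T))-3\varepsilon.$$

**The allocation.** Take any random price that is feasible in the definition of $V(z_k)$. Round it down to a finite bid of block $k$, and make no offer if there is none. Rounding preserves $F^-$, so it gives a feasible solution of the linear program and loses at most $2\eta$ in value. The program therefore has value at least $V(z_k)-2\eta$.

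By (6), each price $p$ used in block $k+1$ allocates at least $\pi_pwF^-(p)-T^{0.6}-1$ tasks. The block thus allocates at least $w\,(X_\rho(q(t_0/T))-O(\varepsilon))$ tasks.

Summing over blocks gives a Riemann sum of the bounded monotone function $X_\rho(q(s))$, with error $O(w)$. By (4), the total is at least $T\ell(\kappa)-O(T^{0.9})$. ∎

### C. Proof of Lemma 7

Let $T$ users have i.i.d. costs whose quantile function $Q$ is continuous and strictly increasing on $[0,1]$, with $Q(0)=0$. This input is a mixture of randomly ordered instances, so it suffices to bound the expected number of tasks on it.

**Step 1: a bound for each distribution.**

Fix the earlier bids, and let $f(b)$ be the probability that the current user wins with bid $b$. By Myerson's characterization [11], truthfulness and individual rationality imply that $f$ is nonincreasing and that the expected payment is at least
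$$bf(b)+\int_b^{Q(1)}f(y)\,dy.$$
For almost every $b$, this is the expected payment of a random posted price $p\le Q(1)$ with $\Pr(p\ge b)=f(b)$. Averaging over the earlier bids, step $t$ allocates with probability at most $V(z_t)$, where $z_t$ now denotes its expected payment.

Put $g_t=\mathbb E[G_t-G_{t-1}]$. By (2), $g_t$ is nondecreasing, since $\theta_t$ is nondecreasing and is independent of $b_t$. Lemma 1 gives $\sum_{i\le t}(z_i-g_i)\le0$ for every $t$, and $z_t=g_t=0$ for $t\le m$.

For $t>m$, the right derivatives $\lambda_t=V'_+(g_t)$ are finite, nonnegative and nonincreasing. Concavity and summation by parts give
$$\sum_t\big(V(z_t)-V(g_t)\big)\le\sum_{t>m}\lambda_t(z_t-g_t)\le0.$$
Convergence of sample quantiles gives $g_{\lceil sT\rceil}\to g(q(s))$ for almost every $s$. By bounded convergence,
$$\limsup N(T,K)/T\le\int_0^1V(g(q(s)))\,ds.\tag{7}$$

**Step 2: the hard distributions.**

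Fix $\rho\in[1/e,1/2]$ and an integer $j\ge1$, and take
$$Q(u)=(1-\rho/u)_++u^j/j.$$
A price accepted with probability $u$ has expected payment at least $uQ(u)$.

For every $u$ we have $u\le\rho+uQ(u)$, so $V(z)\le\rho+z$. For $q\ge\rho$ this gives
$$V(g(q))\le X_\rho(q)+1/j.$$

For $q<q'<\rho$, use instead $u\le q'+uQ(u)/Q(q')$, which holds for every $u$. Since $g(q)\le Q(q)$, we obtain
$$V(g(q))\le q'+(q/q')^j.$$

Let $j\to\infty$, and then let $q'\downarrow q$. This shows that $\limsup_jV(g(q))\le X_\rho(q)$ for every $q$. Since $V\le1$, the reverse Fatou lemma and (7) give
$$\limsup N(T,K)/T\le\int_0^1X_\rho(q(s))\,ds.$$
Minimizing over ρ completes the proof. ∎

### D. Proof of Lemma 9

Let $Z_t$ be the task number of the user arriving at step $t$ if it qualifies on arrival, and zero otherwise. Put $W=\sum_tZ_t$. Whatever the departure times, the mechanism allocates at least $\min\{W,C\}$ tasks.

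If $r_t\le0$, then $Z_t=0$. Suppose $r_t>0$, and condition on the occupants of steps $t+1,\dots,T$. This determines $Z_{t+1},\dots,Z_T$ and the set of occupants of the first $t$ steps. The occupant of step $t$ is uniform in that set.

The first $t$ steps offer at least $K-\tau(T-t)\ge r_t$ tasks. The users who would qualify on arriving at step $t$ form an initial segment of the bid order, and they offer between $r_t$ and $r_t+\tau$ tasks. So the conditional mean of $Z_t$ lies in $[r_t/t,(r_t+\tau)/t]$.

Put $M=\sum_{t:\,r_t>0}(r_t+\tau)/t$. It follows that
$$\sum_{t:\,r_t>0}\frac{r_t}{t}\le\mathbb EW\le M,\qquad \mathbb EW^2\le(\tau+2M)\,\mathbb EW.$$
The sums run over the last $\lceil K'/\tau\rceil$ steps. This number tends to infinity and is $o(T)$. Both sums are therefore
$$(1+o(1))\frac{K'^2}{2\tau T}=\big((1+\varepsilon)^2+o(1)\big)L.$$
Finally, $\min\{W,C\}\ge W-W^2/(4C)$ and $\tau+2M=o(C)$. Hence $\mathbb E\min\{W,C\}\ge(1-o(1))\,\mathbb EW$, which proves the lemma. ∎
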